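# The Minimax Regret of Online Composite Optimization with Exp-concave Losses, for Every Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing methods for online composite optimization ensure that a convex regularizer does no harm: for $\alpha$-exp-concave losses in $d$ dimensions, they retain the $O(\frac d\alpha\log T)$ regret of the unregularized problem. We ask how much the regularizer helps. For every convex regularizer on every compact convex domain, we show that the minimax regret is governed by a single number, the *face dimension* $K_T$. It measures the largest region on which the regularizer is almost affine, with a slope that the losses can cancel. The regret lies between $\Omega(K_T/\alpha)$ and $O((1+K_T)\log^2T/\alpha)$, up to a constant rescaling of the regularizer and with no further dependence on $d$. This yields a geometric criterion for polylogarithmic regret, as well as new rates, such as $T^{1/4}$ for the squared $\ell_1$-norm. Furthermore, for the trace norm with weight $\mu$ and gradients bounded by $G$, we determine the minimax regret up to universal constants. The dimension $m^2$ of the matrix space is replaced by $\min\{m^2,(G/\mu)^4\}$, and the algorithm solves only two convex programs per round.

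## 1. Introduction

In online composite optimization, a learner is given a convex set $\mathcal X\subset\mathbb R^d$ and a convex regularizer $r$. In round $t$ it picks $x_t\in\mathcal X$, observes a convex function $f_t$, and pays $F_t(x_t)=f_t(x_t)+r(x_t)$. Its performance is measured by the regret
$$
\sum_{t=1}^TF_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^TF_t(x). \tag{1}
$$

When the $f_t$ are $\alpha$-exp-concave, the best bounds we know for a general regularizer are $O(\sqrt T)$ (Duchi et al., 2010) and $O(\frac d\alpha\log T)$ (Yang et al., 2024). Zhang et al. (2025) attain the latter without knowing $\alpha$, through a two-layer strategy, USC-Comp, whose meta-algorithm cancels $r$. Both bounds are the same as for $r=0$. However, regularizers are used precisely when $d$ is large, and for the trace norm on $m\times m$ matrices the logarithmic bound is of order $m^2\log T$. This leads to our question: *for a given regularizer, what takes the place of $d$?*

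**General Regularizers.** Let $G$ bound the gradients of the $f_t$. A *near-face* of $r$ is a set on which $r(x)-\langle\theta,x\rangle$ is almost minimal. The face dimension $K_T(r)$ is the largest sequential fat-shattering dimension of a near-face with $\|\theta\|\le G$, at a scale that $T$ rounds can resolve (Definition 3). We prove that the minimax regret $\mathcal R_T(r)$ satisfies
$$
\frac{K_T(16r)}{768\,\alpha}\ \le\ \mathcal R_T(r)\ \le\ C\,\frac{1+K_T(r)}{\alpha}\ln^2(2T) \tag{2}
$$
for a universal constant $C$. For small $\alpha$, the rescaling by $16$ can be reduced to $1+\delta$. We draw two consequences.

- Regret is polylogarithmic essentially when, and only when, $r$ grows quadratically away from affine subspaces of polylogarithmic dimension.
- Intermediate rates occur for natural regularizers. For $r(x)=\|x\|_1^2$ in high dimension, the minimax regret is $T^{1/4}$ up to logarithmic factors.

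**The Trace Norm.** The algorithm behind (2) is not efficient. We therefore develop a Newton method that collects curvature from the regularizer as well as from the losses. For $r=\mu\|\cdot\|_*$ with $\mu\le G/16$, on a Frobenius ball of diameter $D$, we obtain
$$
\mathcal R_T(r)=\Theta\left(\frac{k_*}{\alpha}\ln\Big(1+\frac{\alpha GD\sqrt T}{k_*}\Big)\right),\qquad k_*=\min\Big\{m^2,\frac{G^4}{\mu^4}\Big\}. \tag{3}
$$
Thus the regret is logarithmic uniformly in the size of the matrices, although neither the losses nor the regularizer need be strongly convex.

**Organization.** Section 2 discusses earlier work. Sections 3 and 4 treat general regularizers and the trace norm, respectively. Section 5 contains the proofs, and Section 6 lists the remaining questions.

## 2. Related Work

We discuss composite and universal algorithms, sequential complexities, and other ways to weaken the dependence on the dimension.

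### 2.1 Online Composite Optimization and Universal Algorithms

Xiao (2009) and Duchi et al. (2010) obtain $O(\sqrt T)$ regret, and $O(\log T)$ regret under strong convexity. For exp-concave losses, Yang et al. (2018) prove fast statistical rates with an arbitrary convex regularizer. Yang et al. (2024) give a proximal version of the online Newton step of Hazan et al. (2007). Both of these guarantees are linear in $d$.

Universal algorithms remove the need to know the curvature of the losses (van Erven and Koolen, 2016; Zhao et al., 2025; Yang et al., 2026). The closest to our work is that of Zhang et al. (2025). We adopt their design, in which experts process the original functions and the meta-algorithm evaluates $r$ before choosing its weights. Their exp-concave bounds replace $\log T$ by problem-dependent quantities, but keep the factor $d$.

### 2.2 Sequential Complexities

The sequential fat-shattering dimension is due to Rakhlin et al. (2015), following Littlestone (1988). Rakhlin and Sridharan (2014) use sequential complexities and chaining to find minimax rates for online regression without a regularizer. For $r=0$, our formula expresses the same kind of balance. What is new is the localization to near-faces of bounded slope, together with an upper bound that needs no chaining.

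Three ideas in that upper bound come from elsewhere. Experts indexed by the times of their mistakes appear in Ben-David et al. (2009). Exponential weights over gradient-based learners are used by Gaillard and Gerchinovitz (2015). The averaging argument in Lemma 4 adapts the theorem of Kalton (1978) that quasi-linear functionals on spaces such as Hilbert space are close to linear ones.

### 2.3 Dimension Dependence

Sketched Newton methods exploit the spectrum of the observed gradients (Luo et al., 2016). Results on sparse regression compete with sparse vectors or make statistical assumptions on the design (Gerchinovitz, 2013; Steinhardt et al., 2014). We instead study (1) for arbitrary loss sequences.

Local growth properties of the trace norm are known in offline optimization (Zhou and So, 2017). Accumulating curvature observed after each round goes back to Bartlett et al. (2007). Our shrinkage step uses the classical Lipschitz envelope of $r$. For $r=0$ it reduces to a constraint-removal step of the kind introduced by Cutkosky and Orabona (2018).

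## 3. General Regularizers

We define the face dimension, explain why it appears, and then state our strategy and its guarantees.

### 3.1 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\|v\|_A^2=\langle v,Av\rangle$. Constants hidden by $O$, $\Omega$ and $\Theta$ in our results are universal.

**Assumption 1.** The domain $\mathcal X$ is compact and convex with diameter at most $D$, and $r:\mathcal X\to\mathbb R$ is convex and continuous.

**Assumption 2.** Each $f_t$ is differentiable with $\|\nabla f_t\|\le G$ on $\mathcal X$, and $e^{-\alpha f_t}$ is concave on $\mathcal X$, where $0<\alpha\le1/(4GD)$.

The cap on $\alpha$ is the usual one (Hazan et al., 2007). For a larger modulus, our upper bounds hold with $1/(4GD)$ in its place. We write $\mathcal R_T(r)$ for the minimax expected value of (1) under Assumption 2. The learner may randomize and observes the whole function $f_t$.

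**Definition 1.** The *gap* and the *near-face* of $r$ with slope $\theta\in\mathbb R^d$ are
$$
\Delta_\theta(u)=r(u)-\langle\theta,u\rangle-\min_{x\in\mathcal X}\big[r(x)-\langle\theta,x\rangle\big],\qquad \mathcal N(\theta,\epsilon)=\{u\in\mathcal X:\Delta_\theta(u)\le\epsilon\}.
$$

The gap is nonnegative, convex in $u$, and convex in $\theta$.

**Definition 2.** Points $(u_\omega)_{\omega\in\{\pm1\}^k}$ form a *$\gamma$-tree of depth $k$* if there are unit vectors $h_j$ and numbers $b_j$, depending only on $\omega_1,\dots,\omega_{j-1}$, such that
$$
\omega_j\big(\langle h_j,u_\omega\rangle-b_j\big)\ge\gamma\qquad\text{for all }\omega\text{ and }j\le k.
$$
We denote by $\operatorname{fat}_\gamma(V)$ the largest depth of a $\gamma$-tree in $V$, with $\operatorname{fat}_\gamma(\emptyset)=-1$.

We use two standard facts.

- **(F1)** If $V$ lies in a ball of radius $\rho$, then $\operatorname{fat}_\gamma(V)\le\rho^2/\gamma^2$. Indeed, if the center is $c$ and $\omega$ is uniform, then $k\gamma\le\mathbb E\langle\sum_j\omega_jh_j,u_\omega-c\rangle\le\rho\sqrt k$.
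- **(F2)** If $V$ is bounded and nonempty, $\|h\|=1$ and $b\in\mathbb R$, then one of the two sets $\{v\in V:\pm(\langle h,v\rangle-b)\ge\gamma\}$ has smaller $\operatorname{fat}_\gamma$ than $V$. Otherwise their trees could be joined into a deeper one.

**Definition 3.** The *face dimension* $K_T(r)$ is the largest integer $k\ge0$ for which some $\theta$ with $\|\theta\|\le G$ and some $\gamma>0$ satisfy
$$
k\le\operatorname{fat}_\gamma\big(\mathcal N(\theta,\alpha G^2\gamma^2)\big)\qquad\text{and}\qquad k\le T(\alpha G\gamma)^2 .
$$

It is finite by (F1), and nondecreasing in $T$ and in $\alpha$.

### 3.2 Motivations

Informally, a near-face $\mathcal N(\theta,\epsilon)$ containing a $\gamma$-tree of depth $k$ resembles a $k$-dimensional cube of radius $\rho=\gamma\sqrt k$. On such a cube, the rates for exp-concave, general convex and strongly convex functions are, up to logarithms,
$$
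k/\alpha,\qquad G\rho\sqrt T,\qquad G^2\rho^2/\epsilon .
$$
Definition 3 asks for the largest $k$ at which neither of the last two improves on the first. The restriction $\|\theta\|\le G$ says that the losses can cancel the slope.

An algorithm faces two difficulties. The first is that the relevant near-face is unknown. Given a *proposal* $y_t\in\mathbb R^d$, let $(x_t,\theta_t)$ be a saddle point of
$$
\min_{x\in\mathcal X}\ \max_{\|\theta\|\le G}\ r(x)+\langle\theta,y_t-x\rangle .
$$
We call $x_t$ the *shrinkage* of $y_t$. The saddle point conditions are $\Delta_{\theta_t}(x_t)=0$ and $\langle\theta_t,y_t-x_t\rangle=G\|y_t-x_t\|$. Put $z_t=\nabla f_t(x_t)+\theta_t$. Then $\|z_t\|\le2G$ and $\langle z_t,y_t-x_t\rangle\ge0$. By convexity of $f_t$, every $u\in\mathcal X$ satisfies
$$
F_t(x_t)-F_t(u)\le\langle z_t,x_t-u\rangle-\Delta_{\theta_t}(u)\le\langle z_t,y_t-u\rangle-\Delta_{\theta_t}(u). \tag{4}
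$$
So a comparator either lies in a small near-face of the average past slope, or has already given the learner a large credit.

The second difficulty is that (F2) locates the comparator in one direction at a time, whereas gradient descent needs a single starting point. The next lemma provides one.

**Lemma 4.** *Let $V\subset\mathcal X$ be nonempty and $\gamma>0$. Call a subset of $V$ light if its $\operatorname{fat}_\gamma$ is smaller than that of $V$. At least one of the following holds.*

*(a) $V$ is the union of three light sets.*

*(b) There is a center $c\in\mathbb R^d$, within distance $D+7\gamma$ of every point of $V$, such that $\{v\in V:\langle z,c-v\rangle>8\gamma\|z\|\}$ is light for every $z\in\mathbb R^d$.*

Suppose we run gradient descent from $c$, proposing $y_t=c-\eta\sum_{s<t}z_s$, and let $Z$ be the sum of all the $z_t$ in the run. Expanding $\|Z\|^2$ gives
$$
\sum_t\langle z_t,y_t-u\rangle=\langle Z,c-u\rangle-\frac\eta2\|Z\|^2+\frac\eta2\sum_t\|z_t\|^2. \tag{5}
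$$
While $\langle Z,c-u\rangle\le8\gamma\|Z\|$, the run behaves as if $u$ were within distance $8\gamma$ of $c$. Once this inequality fails, $u$ is confined to a light set.

### 3.3 Our Strategy

Each expert is indexed by a word of *advice*, which guesses the size of the near-face and the times of these failures.

> **Algorithm 1: The expert associated with a word of advice**
>
> In every round, play the shrinkage of the proposal. In round 1, propose any point of $\mathcal X$. For $j=1,\dots,\lfloor\log_2T\rfloor$, put $n=2^j$ and process the *epoch* $\{t\le T:n\le t<2n\}$ as follows.
>
> 1. Set $k=1+K_n(r)$ and read letters $e_0,\dots,e_k\in\{1,\dots,n+1\}$.
> 2. Let $\bar\theta$ be the average of $\theta_t$ over $n/2\le t<n$. Set $\gamma=\frac{e_0}{\alpha G}\sqrt{k/n}$, $\ \eta=\frac{4\gamma}G\sqrt{k/n}$, and $V=\mathcal N(\bar\theta,\alpha G^2\gamma^2)$.
> 3. For $i=1,\dots,k$, until the epoch ends, take one of two steps.
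>    - *Split.* If Lemma 4(a) holds, replace $V$ by the $e_i$-th of the three light sets.
>    - *Phase.* Otherwise, take a center $c$ and set $Z=0$. For $e_i$ rounds, propose $y_t=c-\eta Z$ and then add $z_t$ to $Z$. Afterwards, replace $V$ by $\{v\in V:\langle Z,c-v\rangle>8\gamma\|Z\|\}$.

All choices follow a fixed deterministic rule. If $V$ becomes empty, a split reads a letter above $3$, or the letters run out, the expert proposes a fixed point from then on.

Let $\mathcal E$ be the set of all these experts, and let $x_t^E$ be the decision of expert $E$. The meta-algorithm plays
$$
x_t=\sum_{E\in\mathcal E}p_t^Ex_t^E,\qquad p_t^E\propto\exp\Big(-\alpha r(x_t^E)-\alpha\sum_{s<t}F_s(x_s^E)\Big). \tag{6}
$$

### 3.4 The Minimax Regret

**Theorem 5.** *Under Assumptions 1 and 2, the regret of (6) is at most*
$$
\frac1{2\alpha}+\frac1\alpha\sum_{j=1}^{\lfloor\log_2T\rfloor}(1105+3j)\big(1+K_{2^j}(r)\big)=O\left(\frac{1+K_T(r)}\alpha\ln^2(2T)\right).
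$$

**Theorem 6.** *Under Assumptions 1 and 2,*
$$
\mathcal R_T(r)\ge\frac{K_T(16r)}{768\,\alpha}.
$$
*If moreover $\delta\in(0,1]$ and $\alpha GD\le\delta^2/576$, then $\mathcal R_T(r)\ge10^{-6}\delta^4K_T((1+\delta)r)/\alpha$.*

**Remark:** The lower bound uses an oblivious sequence of least-squares losses, so regularized regression is already as hard as the whole class, up to the gap in (2). Its second part shows that $G$ is the correct threshold for the slope when $\alpha GD$ is small.

**Remark:** One logarithm in Theorem 5 is necessary. For a quadratic regularizer, $K_T$ is bounded in $T$ by (F1), whereas one-dimensional square-loss prediction has regret of order $\log T$ (Vovk, 2001).

### 3.5 Polylogarithmic and Polynomial Rates

To decide whether the regret is polylogarithmic, trees can be replaced by subspaces. Let $W_T(r)$ be the least integer $k\ge1$ with the following property: whenever $\|\theta\|\le G$ and $T(\alpha G\gamma)^2\ge k$, the set $\mathcal N(\theta,\alpha G^2\gamma^2)$ lies within distance $2k\gamma$ of an affine subspace of dimension less than $k$. This is a quadratic growth condition, since a gap of order $\gamma^2$ forces a distance of order $k\gamma$.

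**Corollary 7.** *Under Assumptions 1 and 2,*
$$
W_T(r)-1\le K_T(r)\le24\,W_T(r)^2+4\,W_T(r)\ln(2T).
$$
*Consequently, $W_T(16r)\le1+768\,\alpha\mathcal R_T(r)$ and $\alpha\mathcal R_T(r)=O\big(W_T(r)^2\ln^3(2T)\big)$.*

The next example has a rate strictly between the logarithmic and square-root ones.

**Corollary 8.** *Let $\mathcal X$ be the unit ball, $r(x)=\|x\|_1^2$, $G=1$ and $\alpha=1/8$. If $T\ge2^{20}$ and $d\ge T^{1/4}$, then*
$$
\mathcal R_T(r)=\Omega(T^{1/4})\qquad\text{and}\qquad\mathcal R_T(r)=O\big(T^{1/4}\ln^2(dT)\big).
$$

### 3.6 Universal Extensions

Knowledge of $\alpha$ can be removed. Zhang et al. (2025, Section 4.5) show that, for $\alpha\in[1/T,1]$, USC-Comp inherits the bound of any candidate algorithm run with a grid value $\hat\alpha\in[\alpha/2,\alpha]$, at an additive cost of $O(\alpha^{-1}\log\log T)$. Since $K_T$ is monotone in $\alpha$, we may use (6) as such a candidate without changing the order of the bound in Theorem 5. Algorithm 2 below can be used in the same way. The guarantees of USC-Comp for general convex and strongly convex functions are retained.

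## 4. The Trace Norm

We now give an efficient method for regularizers with explicit quadratic growth, and show that it is optimal for the trace norm.

### 4.1 Preliminaries

Put $\beta=\alpha/2$. Under Assumptions 1 and 2, Hazan et al. (2007, Lemma 3) show that
$$
f_t(u)\ge f_t(x)+\langle\nabla f_t(x),u-x\rangle+\frac\beta2\langle\nabla f_t(x),u-x\rangle^2\qquad\text{for all }x,u\in\mathcal X. \tag{7}
$$

**Assumption 3.** There is $k\ge1$ with the following property. Whenever $\|\theta\|\le2G$ and $\Delta_\theta(x)=0$, the learner can find a symmetric matrix $P$ with $0\preceq P\preceq I$ and $\operatorname{tr}P\le k$ such that
$$
\Delta_\theta(u)\ge\frac{\beta G^2}{2k}\|u-x\|_{I-P}^2\qquad\text{for all }u\in\mathcal X.
$$

### 4.2 Motivations

A slope of norm $G$ can expose only matrices of rank $q\le G^2/\mu^2$ for the regularizer $\mu\|\cdot\|_*$. Such matrices have about $2qm$ degrees of freedom, so low rank alone does not remove $m$. However, the trace norm is curved along rotations of the row and column spaces. It is affine only on cones of positive semidefinite $q\times q$ blocks, which explains the exponent in $q^2\le(G/\mu)^4$.

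To use this curvature, the learner must play points where $r$ has a small slope. We enforce this by merging shrinkage with the Newton step. The flat directions still change from round to round, and the analysis must avoid paying for their total span.

### 4.3 Our Strategy

> **Algorithm 2: Online Newton step with bounded slopes**
>
> Choose $w_1\in\mathcal X$ and set $A_0=\frac k{\beta D^2}I$. For $t=1,\dots,T$:
>
> 1. Find a saddle point $(x_t,y_t,\theta_t)$ of
> $$\min_{x,y\in\mathcal X}\ \max_{\|\theta\|\le2G}\ r(x)+\langle\theta,y-x\rangle+\tfrac12\|y-w_t\|_{A_{t-1}}^2 .$$
> 2. Play $x_t$, observe $g_t=\nabla f_t(x_t)$, and obtain $P_t$ from Assumption 3 at $(\theta_t,x_t)$.
> 3. Set $M_t=\beta g_tg_t^\top+\frac{\beta G^2}k(I-P_t)$ and $A_t=A_{t-1}+M_t$.
> 4. With $\ell_t(w)=\langle g_t+\theta_t,w-y_t\rangle+\frac12\|w-y_t\|_{M_t}^2$, set
> $$w_{t+1}=\arg\min_{w\in\mathcal X}\ \ell_t(w)+\tfrac12\|w-w_t\|_{A_{t-1}}^2 .$$

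Each round uses one gradient and two convex programs, which we assume are solved exactly. For the trace norm, Step 1 is a semidefinite program.

### 4.4 Regret Bounds

**Theorem 9.** *Under Assumptions 1, 2 and 3, the regret of Algorithm 2 is at most*
$$
\frac{2k}\alpha\left[1+\ln\Big(1+\frac{\alpha^2G^2D^2T}{4k^2}\Big)\right].
$$

**Theorem 10.** *Let $\mathcal X=\{x\in\mathbb R^{m\times m}:\|x\|\le D/2\}$, where $\|\cdot\|$ is the Frobenius norm, and let $r=\mu\|\cdot\|_*$ with $0<\mu\le G$. Then Assumption 3 holds with $k=\min\{m^2,16G^4/\mu^4\}$. If $\mu\le G/16$ and $T$ exceeds a universal constant, then the minimax regret under Assumption 2 is given by (3).*

**Remark:** Algorithm 2 attains (3) when $\alpha GD\sqrt T\ge k_*$, and gradient descent with shrinkage attains it otherwise. For fixed $\mu$ and large matrices, the earlier bounds of order $\min\{m^2\log T,\sqrt T\}$ are thus improved to order $\log T$.

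## 5. Analysis

We prove the results in the order in which they were stated.

### 5.1 Proof of Lemma 4

Suppose that (a) fails. For $h\in\mathbb R^d$, define
$$
\phi(h)=\sup\big\{b:\ \{v\in V:\langle h,v\rangle\ge b\}\text{ is not light}\big\}.
$$
This function is positively homogeneous, and $\inf_V\langle h,\cdot\rangle\le\phi(h)\le\sup_V\langle h,\cdot\rangle$. By (F2),
$$
\phi(h)+\phi(-h)\le2\gamma\|h\|.
$$
Moreover, $h_1+h_2+h_3=0$ implies $\sum_i\phi(h_i)\ge0$. Otherwise we could choose $b_i>\phi(h_i)$ with $\sum_ib_i<0$, and the three light sets $\{v\in V:\langle h_i,v\rangle\ge b_i\}$ would cover $V$. Combining the two properties gives
$$
\phi(h)+\phi(h')\le2\gamma(\|h\|+\|h'\|)-\phi(-h)-\phi(-h')\le2\gamma(\|h\|+\|h'\|)+\phi(h+h'). \tag{8}
$$

Let $H$ be a finitely supported random unit vector with mean zero, and let $H_n$ be the average of $n$ independent copies. Then $\mathbb E\|H_n\|\le n^{-1/2}$, so $\mathbb E\phi(H_n)\to0$. Applying (8) to the two halves of $H_{2n}$ gives $\mathbb E\phi(H_n)\le\mathbb E\phi(H_{2n})+2\gamma n^{-1/2}$. Hence
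$$
\mathbb E\phi(H)\le2\gamma\sum_{j\ge0}2^{-j/2}<7\gamma .
$$
By Farkas' lemma, any finite number of the inequalities
$$
\langle h,c\rangle\ge\phi(h)-7\gamma,\qquad\|h\|=1, \tag{9}
$$
therefore have a common solution $c$. The inequalities for the signed coordinate vectors define a compact set, so some $c$ satisfies all of (9).

For $z\ne0$, take $h=-z/\|z\|$. The set in (b) is contained in $\{v\in V:\langle h,v\rangle\ge\phi(h)+\gamma\}$, which is light. For $z=0$ it is empty. Finally, for $v\in V$ with $v\ne c$, take $h=(v-c)/\|v-c\|$. Then $\langle h,v\rangle-D\le\phi(h)\le\langle h,c\rangle+7\gamma$, so $\|v-c\|\le D+7\gamma$. ∎

### 5.2 Proof of Theorem 5

**Meta-regret.** Let $U_t=\sum_E\exp(-\alpha\sum_{s<t}F_s(x_s^E))$, and let $\tilde U_t$ be the normalizing constant in (6). Concavity of $e^{-\alpha f_t}$ and convexity of $e^{\alpha r}$ give
$$
e^{-\alpha f_t(x_t)}\ge U_{t+1}/\tilde U_t,\qquad e^{\alpha r(x_t)}\le U_t/\tilde U_t .
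$$
Thus $\alpha F_t(x_t)\le\ln(U_t/U_{t+1})$. Summing over $t$, the regret against any expert is at most
$$
\frac{\ln|\mathcal E|}\alpha=\frac1\alpha\sum_j\big(2+K_{2^j}(r)\big)\ln(2^j+1)\le\frac1\alpha\sum_j3j\big(1+K_{2^j}(r)\big). \tag{10}
$$

**The correct advice.** Fix the losses, and let $u$ minimize $\sum_tF_t$. Optimality gives $r(u)\le r(x)+GD$ for all $x\in\mathcal X$. Therefore $\Delta_\theta(u)\le2GD\le1/(2\alpha)$ whenever $\|\theta\|\le G$.

We run Algorithm 1 with knowledge of $u$ and record the letters used. The expert with these letters makes the same decisions. In the rest of the proof, $y_t$, $z_t$ and $\theta_t$ refer to this expert.

In an epoch with parameters $n$ and $k$, write $\Delta=\Delta_{\bar\theta}(u)$ and choose
$$
e_0=\max\big\{1,\big\lceil\sqrt{\alpha n\Delta/k}\,\big\rceil\big\}\le n .
$$
Then $\alpha G^2\gamma^2=e_0^2k/(\alpha n)\ge\Delta$, so $u\in V$. Also $n(\alpha G\gamma)^2\ge k>K_n(r)$ and $\|\bar\theta\|\le G$, so Definition 3 gives $\operatorname{fat}_\gamma(V)\le k-1$.

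At a split, we choose a set containing $u$. We end a phase after the first round in which $\langle Z,c-u\rangle>8\gamma\|Z\|$, or when the epoch ends. Every step except the last keeps $u$ in $V$ and lowers $\operatorname{fat}_\gamma(V)$. Hence $k$ steps suffice, and there are at most $\min\{k,n\}\le\sqrt{kn}$ phases.

**Expert-regret.** Before the last round of a phase, $\langle Z,c-u\rangle\le8\gamma\|Z\|$. Since $\|z_t\|\le2G$ and $\|c-u\|\le D+7\gamma$, the final $Z$ of the phase satisfies
$$
\langle Z,c-u\rangle\le8\gamma\|Z\|+30G\gamma+2GD .
$$
We substitute this into (5), use $8\gamma\|Z\|-\frac\eta2\|Z\|^2\le32\gamma^2/\eta$, and sum over the phases:
$$
\begin{aligned}
\sum_{t\in\text{epoch}}\langle z_t,y_t-u\rangle
&\le\frac{32k\gamma^2}\eta+2\eta G^2n+30G\gamma\sqrt{kn}+2GDk
=\frac{46e_0k}\alpha+2GDk\\
&\le\frac{47k}\alpha+46\sqrt{\frac{kn\Delta}\alpha}
\le\frac{1105k}\alpha+\frac n2\Delta .
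\end{aligned}
$$
Convexity of the gap in $\theta$ gives $\frac n2\Delta\le\sum_{n/2\le t<n}\Delta_{\theta_t}(u)$. The last term is therefore cancelled by the negative terms of (4) in rounds $n/2\le t<n$, and each such term is used only once. Round 1 contributes at most $2GD\le1/(2\alpha)$. Summing over the epochs and adding (10) proves the theorem. ∎

### 5.3 Proof of Theorem 6

**Parameters.** Let $\varrho$ be $16$ or $1+\delta$, and assume $k=K_T(\varrho r)\ge1$. By Definition 3, a near-face $\mathcal N(\theta,\epsilon)$ of $r$ contains a $\gamma$-tree $(u_\omega)$ of depth $k$, where
$$
\|\theta\|\le G/\varrho,\qquad\epsilon=\alpha G^2\gamma^2/\varrho,\qquad k\le T(\alpha G\gamma)^2 .
$$
In the two cases, respectively, set
$$
(p,\sigma,\kappa)=\Big(\frac34,\frac G2,\alpha G^2\Big)\qquad\text{and}\qquad(p,\sigma,\kappa)=\Big(\frac\delta4,\frac{\delta G}6,\frac{48\alpha G^2}\delta\Big).
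$$
Both choices satisfy
$$
\kappa\ge\alpha G^2,\qquad2\kappa D\le\sigma,\qquad\frac{3\sigma}2+\frac{\|\theta\|}{1-p}\le G,\qquad\epsilon\le\frac{p\kappa\gamma^2}{12}. \tag{11}
$$
Put $\lambda=\kappa/\sigma$ and $L=\lfloor3/(8\lambda^2\gamma^2)\rfloor$. Since $2\gamma\le D$, we have $\lambda\gamma\le1/4$, and so
$$
1/4\le L\lambda^2\gamma^2\le3/8. \tag{12}
$$
Since $\lambda\ge\alpha G$, we also have $kL\le T$.

It suffices to force the regret in the first $kL$ rounds. Afterwards the adversary repeats the average of these losses. The average satisfies Assumption 2, because a geometric mean of positive concave functions is concave. The best fixed point is unchanged, and every extra round adds nonnegative regret.

**Losses.** Fix $x_0\in\mathcal X$ and a unit vector $h_0$ with $\theta=\|\theta\|h_0$. Draw $\omega$ uniformly and put $u=u_\omega$. Divide the rounds into $k$ blocks of length $L$.

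In each round $t$ of block $j$, an independent coin sets $(a_t,s_t)=(h_j,0)$ with probability $p$, and $(a_t,s_t)=(h_0,\|\theta\|/(1-p))$ otherwise. Then draw $\xi_t\in\{\pm1\}$ with mean $\lambda\langle a_t,u-x_0\rangle\in[-\frac12,\frac12]$, and let
$$
f_t(x)=\frac\kappa2\langle a_t,x-x_0\rangle^2-(\sigma\xi_t+s_t)\langle a_t,x-x_0\rangle .
$$
By (11), $\|\nabla f_t\|\le G$ and $\nabla^2f_t\succeq\alpha\nabla f_t\nabla f_t^\top$ on $\mathcal X$, so Assumption 2 holds.

By conditioning on its random seed, we may assume that the learner is deterministic. Let $\Sigma=\sum_t\mathbb E\langle a_t,x_t-u\rangle^2$. Averaging over $\xi_t$ and the coin, and using $\mathbb E[s_ta_t]=\theta$, we get
$$
\mathbb E\sum_t\big[F_t(x_t)-F_t(u)\big]=\frac\kappa2\Sigma+\mathbb E\sum_t\big[\Delta_\theta(x_t)-\Delta_\theta(u)\big]\ge\frac\kappa2\Sigma-kL\epsilon. \tag{13}
$$

**A change of measure.** Let $\psi_j$ be the fraction of rounds in block $j$ with $\omega_j(\langle h_j,x_t\rangle-b_j)\le0$. In those rounds $|\langle h_j,x_t-u\rangle|\ge\gamma$, so
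$$
\Sigma\ge pL\gamma^2\,\mathbb E\sum_j\psi_j .
$$

Let $\mathbb P$ be the joint law of $\omega$, the coins and the labels $\xi_t$. Let $\mathbb Q$ be the law obtained by giving $\xi_t$ the mean $\lambda\langle a_t,x_t-x_0\rangle$ instead. For random signs with means $v,v'\in[-\frac12,\frac12]$, the relative entropy is at most $(v-v')^2/(1-v'^2)\le\frac43(v-v')^2$. The chain rule and (12) yield
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac43\lambda^2\Sigma\le\frac\Sigma{2L\gamma^2}.
$$

Under $\mathbb Q$, the sign $\omega_j$ is independent of $\omega_1,\dots,\omega_{j-1}$ and of all data up to the end of block $j$. Given these, the two possible values of $\psi_j$ are nonnegative and sum to at least $1$. The conditional mean of $e^{-\psi_j}$ is thus at most $(1+e^{-1})/2\le e^{-1/3}$. It follows that $\mathbb E_{\mathbb Q}e^{-\sum_j\psi_j}\le e^{-k/3}$. The Donsker–Varadhan inequality now gives
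$$
\frac k3\le\mathbb E_{\mathbb P}\sum_j\psi_j+\mathrm{KL}(\mathbb P\|\mathbb Q)\le\Big(\frac1p+\frac12\Big)\frac\Sigma{L\gamma^2}\le\frac{3\Sigma}{2pL\gamma^2}.
$$
Combining this with (11)–(13), the expected regret is at least
$$
pkL\kappa\gamma^2\Big(\frac19-\frac1{12}\Big)\ge\frac{pk\sigma^2}{144\,\kappa}.
$$
The two choices of parameters give the two stated bounds. ∎

### 5.4 Proof of Corollary 7

We need a form of the sequential Sauer lemma (see Ben-David et al., 2009), and include its short proof.

**Lemma 11.** *If $(u_\omega)$ is a $\gamma$-tree of depth $M$, then every bounded set $V$ contains at most $2^{\operatorname{fat}_\gamma(V)}(3/2)^M$ of its points. Consequently, if $V$ is covered by $N$ balls of radius $\rho$, then*
$$
\operatorname{fat}_\gamma(V)\le4\ln N+3\rho^2/\gamma^2. \tag{14}
$$

*Proof.* The first claim is clear if $M=0$ or $V=\emptyset$. Otherwise, apply (F2) at the root and use induction on the two subtrees. With $f=\operatorname{fat}_\gamma(V)$, the count is at most $(2^f+2^{f-1})(3/2)^{M-1}$.

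For the second claim, take a tree of depth $M$ in $V$, and apply the first claim and (F1) to each ball. This gives $2^M\le N2^{\rho^2/\gamma^2}(3/2)^M$, which implies (14). ∎

For the first inequality of the corollary, let $k=K_T(r)+1$. Suppose that some $V=\mathcal N(\theta,\alpha G^2\gamma^2)$, with $\|\theta\|\le G$ and $T(\alpha G\gamma)^2\ge k$, is not within $2k\gamma$ of any affine subspace of dimension less than $k$. We can then choose $v_0,\dots,v_k\in V$ so that each $v_i$ with $i\ge1$ is more than $2k\gamma$ away from the affine hull of its predecessors.

Let $h_1,\dots,h_k$ be the Gram–Schmidt orthonormalization of the vectors $v_i-v_0$. By convexity, $V$ contains
$$
u_\tau=v_0+\frac1k\sum_{i=1}^k\tau_i(v_i-v_0),\qquad\tau\in\{0,1\}^k .
$$
The value $\langle h_i,u_\tau\rangle$ depends only on $\tau_i,\dots,\tau_k$, and changing $\tau_i$ changes it by more than $2\gamma$. Testing $h_k,\dots,h_1$ in this order gives a $\gamma$-tree of depth $k$, which contradicts $k>K_T(r)$. Hence $W_T(r)\le k$.

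For the second inequality, let $k=W_T(r)$. We may assume $K_T(r)\ge k$. A near-face attaining $K_T(r)$ then lies within $2k\gamma$ of an affine subspace of dimension less than $k$. Its projection onto that subspace is covered by $(1+D/(k\gamma))^k$ balls of radius $2k\gamma$. The near-face itself is therefore covered by as many balls of radius $\sqrt8\,k\gamma$. Since $D/\gamma\le\alpha GD\sqrt T\le\sqrt T/4$, the inequality follows from (14).

The statements on regret follow from Theorems 5 and 6. ∎

### 5.5 Proof of Corollary 8

**Upper bound.** Let $(\theta,\gamma)$ attain $K_T(r)\ge1$, so that $T^{-1/2}\le\gamma\le1$. Let $x$ minimize $\Delta_\theta$, and put $a=\|x\|_1$. The optimality condition is $\theta=2aw+\nu x$, where $w\in\partial\|x\|_1$, $\nu\ge0$, and $\nu x$ is normal to $\mathcal X$ at $x$. Since $\langle w,x\rangle\ge0$, we have $2a\|w\|\le\|\theta\|\le1$. Every $u$ in the near-face satisfies
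$$
\gamma^2\ge\Delta_\theta(u)\ge(\|u\|_1-a)^2+2a\big(\|u\|_1-\langle w,u\rangle\big). \tag{15}
$$

Suppose first that $a\le\gamma^{1/3}$. By (15), the near-face lies in the $\ell_1$-ball of radius $a'=2\gamma^{1/3}$. By Maurey's lemma (Vershynin, 2018, Theorem 0.0.2), this ball is covered by $(2d+1)^j$ Euclidean balls of radius $2a'/\sqrt j$, for every $j\ge1$. Taking $j=\lceil a'/\gamma\rceil$ in (14) bounds $\operatorname{fat}_\gamma$ of the near-face by $O(\gamma^{-2/3}\ln(2d))$.

Suppose next that $a>\gamma^{1/3}$. The set $J=\{i:|w_i|>1/2\}$ has size at most $a^{-2}\le\gamma^{-2/3}$. By (15), $\sum_{i\notin J}|u_i|\le\gamma^2/a\le\gamma$. The near-face is thus covered by $(3/\gamma)^{|J|}$ balls of radius $2\gamma$, and (14) bounds its $\operatorname{fat}_\gamma$ by $O(\gamma^{-2/3}\ln(2T))$.

Together with $K_T(r)\le T\gamma^2$, these bounds give $K_T(r)=O(T^{1/4}\ln(2dT))$ for every $T$. The sum in Theorem 5 gives the upper bound.

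**Lower bound.** Let $k=\lfloor T^{1/4}/32\rfloor$. Let $\theta$ equal $(2k)^{-1/2}$ on the first $2k$ coordinates and zero elsewhere. The function $16\|x\|_1^2-\langle\theta,x\rangle$ is minimized by every nonnegative vector supported on these coordinates with total mass $a=1/(32\sqrt{2k})$.

Group the coordinates into $k$ pairs, and put mass $a/k$ on one coordinate of each pair. This produces a $\gamma$-tree of depth $k$ with $\gamma=a/(2k)$. Since $T(\alpha G\gamma)^2=2^{-19}Tk^{-3}\ge k$, we have $K_T(16r)\ge k$, and Theorem 6 applies. ∎

### 5.6 Proof of Theorem 9

The saddle point in Step 1 has three properties:

- $\Delta_{\theta_t}(x_t)=0$;
- $\langle\theta_t,y_t-x_t\rangle=2G\|y_t-x_t\|$;
- $y_t$ minimizes $\langle\theta_t,y\rangle+\frac12\|y-w_t\|^2_{A_{t-1}}$ over $\mathcal X$.

Fix $u\in\mathcal X$. From the first property, (7) and Assumption 3,
$$
\begin{aligned}
F_t(u)-F_t(x_t)&\ge\langle g_t+\theta_t,u-x_t\rangle+\tfrac12\|u-x_t\|_{M_t}^2\\
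&=\ell_t(u)+\Big\langle\theta_t+g_t+M_t\big(u-\tfrac{x_t+y_t}2\big),\,y_t-x_t\Big\rangle\ \ge\ \ell_t(u).
\end{aligned} \tag{16}
$$
The last step uses the second property and $\|g_t\|+D\|M_t\|_{\rm op}\le G+2\beta G^2D\le2G$.

Let $\Phi_t$ be the objective in Step 4, whose Hessian is $A_t$. By the third property, every $w\in\mathcal X$ satisfies $\langle\theta_t,w-y_t\rangle+\frac12\|w-w_t\|_{A_{t-1}}^2\ge\frac12\|w-y_t\|_{A_{t-1}}^2$. Hence
$$
\Phi_t(w)\ge\langle g_t,w-y_t\rangle+\tfrac12\|w-y_t\|_{A_t}^2\ge-\tfrac12\|g_t\|_{A_t^{-1}}^2 .
$$
Since $\Phi_t(u)\ge\Phi_t(w_{t+1})+\frac12\|u-w_{t+1}\|_{A_t}^2$, we obtain
$$
-\ell_t(u)\le\tfrac12\|u-w_t\|_{A_{t-1}}^2-\tfrac12\|u-w_{t+1}\|_{A_t}^2+\tfrac12\|g_t\|_{A_t^{-1}}^2 .
$$
Summing over $t$ and using (16),
$$
\sum_{t=1}^T\big[F_t(x_t)-F_t(u)\big]\le\frac k{2\beta}+\frac12\sum_{t=1}^T\|g_t\|_{A_t^{-1}}^2. \tag{17}
$$

It remains to bound the last sum independently of $d$. For $s\in[0,T]$, let $A(s)$ and $B(s)$ be the linear interpolations of $A_t$ and of $\beta\sum_{i\le t}g_ig_i^\top$. Put
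$$
c(s)=\frac k{\beta D^2}+\frac{\beta G^2}ks .
$$
Then $A\preceq cI+B$ and $\operatorname{tr}B\le kc$. It follows that $A^{-1}\succeq c^{-1}(I-B/c)$, and therefore
$$
\operatorname{tr}\big[A^{-1}(I-P_t)\big]\ge\frac{d-2k}c .
$$
For $s\in(t-1,t)$ we have $A(s)\preceq A_t$, so
$$
\frac{\mathrm d}{\mathrm ds}\ln\det A=\operatorname{tr}[A^{-1}M_t]\ge\beta\|g_t\|_{A_t^{-1}}^2+(d-2k)\frac{\mathrm d}{\mathrm ds}\ln c .
$$
When we integrate over $[0,T]$, the terms proportional to $d$ cancel:
$$
\beta\sum_{t=1}^T\|g_t\|_{A_t^{-1}}^2\le\ln\det\frac{A_T}{c(T)}+2k\ln\frac{c(T)}{c(0)}\le k+2k\ln\Big(1+\frac{\beta^2G^2D^2T}{k^2}\Big).
$$
Here we used $\ln\det(I+B/c)\le\operatorname{tr}B/c\le k$. Substituting into (17) with $\beta=\alpha/2$ completes the proof. ∎

### 5.7 Proof of Theorem 10

**Assumption 3.** The value $k=m^2$ is valid with $P=I$, so we consider $k=16G^4/\mu^4$. Let $\|\theta\|\le2G$ and $\Delta_\theta(x)=0$. The optimality condition is $\theta=\mu S+\nu x$, where
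$$
\|S\|_{\rm op}\le1,\qquad\langle S,x\rangle=\|x\|_*,\qquad\nu\ge0,
$$
and $\nu x$ is normal to $\mathcal X$ at $x$. It follows that $\mu\|S\|\le\|\theta\|\le2G$, and that $\Delta_\theta(u)\ge\mu(\|u\|_*-\langle S,u\rangle)$ for all $u\in\mathcal X$.

Define two operators on matrices by $P_1u=SS^\top u$ and $P_2u=uS^\top S$. They commute and lie between $0$ and $I$. Hence $P=P_1P_2$ satisfies
$$
0\preceq P\preceq I,\qquad I-P\preceq2I-P_1-P_2,\qquad\operatorname{tr}P=\|S\|^4\le k .
$$

Take a singular value decomposition $u=\sum_i\sigma_ia_ib_i^\top$ of $u\in\mathcal X$. The number $a_i^\top Sb_i$ is at most $\frac12(1+\|S^\top a_i\|^2)$ and at most $\frac12(1+\|Sb_i\|^2)$. Averaging these two bounds and using $\sigma_i\ge2\sigma_i^2/D$, we get
$$
\begin{aligned}
\|u\|_*-\langle S,u\rangle&\ge\frac1{2D}\sum_i\sigma_i^2\big(2-\|S^\top a_i\|^2-\|Sb_i\|^2\big)\\
&=\frac1{2D}\|u\|_{2I-P_1-P_2}^2\ \ge\ \frac1{2D}\|u\|_{I-P}^2 .
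\end{aligned}
$$
For $u=x$ the left side vanishes, so $(I-P)x=0$. Therefore $\Delta_\theta(u)\ge\frac\mu{2D}\|u-x\|_{I-P}^2$. Since $k\ge G/\mu$ and $\beta GD\le1$, we have $\mu/D\ge\beta G^2/k$, which verifies Assumption 3.

**Upper bound.** Put $Y=\alpha GD\sqrt T$. If $Y\ge k_*$, the upper bound in (3) follows from Theorem 9.

If $Y<k_*$, run gradient descent with shrinkage from any $c\in\mathcal X$, with $\eta=D/(2G\sqrt T)$. By (4) and (5), its regret is at most $2GD\sqrt T=2Y/\alpha$. In this range $Y=O(k_*\ln(1+Y/k_*))$, as required.

**Lower bound.** Let $q_0=\min\{m,\lfloor G^2/(256\mu^2)\rfloor\}\ge1$, so that $q_0^2=\Theta(k_*)$. Fix integers $1\le q\le q_0$ and $l\ge1$, and work in the upper left $q\times q$ block. The slope $16\mu I_q$ has norm at most $G$. For the regularizer $16r$, its gap vanishes on the set $V$ of positive semidefinite blocks in $\mathcal X$.

Let $B$ be a random symmetric $q\times q$ matrix. Its entries on and above the diagonal are independent and uniform on $2^l$ equally spaced points from $-1$ to $1$. There is a universal $C_0\ge1$ such that $\|B\|_{\rm op}\le C_0\sqrt q$ with probability at least $7/8$ (Vershynin, 2018, Corollary 4.4.8). On this event,
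$$
u_B=\frac D{4\sqrt q}\Big(I_q+\frac B{C_0\sqrt q}\Big)\in V .
$$
Binary search on each entry makes the set of all $u_B$ a $\gamma$-tree, with
$$
\gamma=\frac D{4C_0q2^l}\qquad\text{and depth}\qquad M=\frac{q(q+1)l}2 .
$$
Lemma 11 gives $\frac78\,2^M\le2^{\operatorname{fat}_\gamma(V)}(3/2)^M$. Hence $\operatorname{fat}_\gamma(V)\ge M/5\ge q^2l/10$.

If $Y\ge4C_0q^24^l$, then $T(\alpha G\gamma)^2\ge q^2l$, and so $K_T(16r)\ge q^2l/10$. By Theorem 6,
$$
\mathcal R_T(r)=\Omega(q^2l/\alpha)\qquad\text{whenever }Y\ge4C_0q^24^l. \tag{18}
$$
We distinguish three cases.

- If $Y\ge16C_0q_0^2$, take $q=q_0$ and $l=\lfloor\log_4(Y/(4C_0q_0^2))\rfloor$. Then (18) is the lower bound in (3).
- If $16C_0\le Y<16C_0q_0^2$, take $l=1$ and $q=\lfloor\sqrt{Y/(16C_0)}\rfloor$. This gives $\Omega(Y/\alpha)$, which suffices because $Y\ge k_*\ln(1+Y/k_*)$.
- If $Y<16C_0$, put $\alpha'=16C_0/(GD\sqrt T)>\alpha$. For $T\ge(64C_0)^2$ we have $\alpha'GD\le1/4$. Every $\alpha'$-exp-concave function is $\alpha$-exp-concave, so we may apply (18) with $\alpha'$ and $q=l=1$. This gives $\Omega(GD\sqrt T)=\Omega(Y/\alpha)$. ∎

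## 6. Conclusion and Future Work

We have shown that, for exp-concave losses, a regularizer replaces the dimension of the problem by the dimension of its near-faces of bounded slope. This describes the minimax regret for every convex regularizer, up to logarithmic factors and a rescaling of its weight. For the trace norm we obtained matching bounds, which show that logarithmic regret is attainable independently of the matrix size.

Two questions remain. First, the general bounds differ by a factor $\log^2T$. One logarithm is necessary, while the other pays for the times at which the experts restart, and we do not know whether it can be removed. Second, the general strategy is not computationally efficient. It would be interesting to know which regularizers, beyond those satisfying Assumption 3, admit an efficient algorithm with near-minimax regret.
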